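# What Flow Matching Declares Credible in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching yields Bayesian credible sets by carrying the balls of a spherical uniform source to the posterior. We determine which sets these are when the parameter dimension is large. For a smooth posterior satisfying a Poincaré inequality, the rank that the exact flow assigns to a parameter is asymptotically its conditional quantile along its own gradient line of the log-posterior. The level-$\tau$ set therefore takes the inner fraction $\tau$ of the mass on each line. The bound is non-asymptotic and requires neither log-concavity nor independence. Monge–Kantorovich depth follows a different rule. For a Gaussian posterior with covariance $\Sigma$, the flow orders parameters by $\theta^\top\Sigma^{-2}\theta$, the density by $\theta^\top\Sigma^{-1}\theta$, and the depth by $\theta^\top\Sigma^{-1/2}\theta$. The flow rank and the depth can be nearly independent.

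## 1 INTRODUCTION

A multivariate posterior has many sets of probability $\tau$, and reporting one of them amounts to ordering the parameters from central to outlying. Generative samplers supply such an ordering through their source distribution. Zhai, Jeong and Ročková (2025) train a flow matching model from the spherical uniform law, whose ball of radius $\tau$ has mass $\tau$. They report the image of this ball as a credible set, and use the norm of the inverse map much like a p-value.

For the exact flow these sets have the right mass by construction, but this says nothing about which parameters they contain. Zhai et al. associate them with Monge–Kantorovich (MK) depth regions (Chernozhukov et al., 2017) under a monotonicity hypothesis. The exact flow matching velocity does not satisfy that hypothesis (Remark 2). We therefore ask: *which parameters does the flow declare credible?*

Flow maps are known to differ from optimal transport maps in examples (Lavenant and Santambrogio, 2022). Those examples do not describe the image of a ball, and we know of no earlier description beyond cases in which the map is explicit. We give one for a broad class of high-dimensional posteriors. Table 1 summarizes the answer, and Appendix B reviews related work.

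| Credible set | Orders parameters by | For $N(0,\Sigma)$ | Semi-axes proportional to |
|---|---|---|---|
| Flow matching | quantile along the gradient line | $\theta^\top\Sigma^{-2}\theta$ | $\sigma_i^2$ |
| Highest density | posterior density | $\theta^\top\Sigma^{-1}\theta$ | $\sigma_i$ |
| MK depth | Brenier potential to $N(0,I_d)$ | $\theta^\top\Sigma^{-1/2}\theta$ | $\sigma_i^{1/2}$ |

*Table 1: Three credible sets in high dimension, up to vanishing posterior mass. The $\sigma_i^2$ are the eigenvalues of $\Sigma$.*

**Main Contributions**

1. **Identification of the Credible Sets.** Theorem 1 shows that the flow rank is close to an explicit one-dimensional conditional quantile, with an error that decays polynomially in the dimension. In particular, the sets have asymptotically the nominal mass within every union of gradient lines.

2. **A Closed-form Rank.** Under one further concentration condition, satisfied by Gaussian and product posteriors, the flow ranks parameters by $\Delta\pi/\pi$, where $\pi$ is the posterior density (Corollary 3).

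3. **Separation from Depth and Density.** Among well-conditioned Gaussian posteriors, the flow sets and MK regions agree asymptotically only when the posterior is asymptotically isotropic. Under persistent anisotropy, the flow sets also exceed the smallest credible sets in volume by more than $e^{c\sqrt d}$, for every $c$ (Corollary 5).

## 2 METHODOLOGY

Fix an observation $y^*$ and write $\pi=\pi(\cdot\mid y^*)=e^{-V}$ for the posterior density on $\mathbb R^d$, $d\ge2$. We take $V\in C^3$ and $\pi$ with finite variance. The observation enters the velocity as a fixed input, as in Wildberger et al. (2023).

### 2.1 The Flow and Its Rank Function

Let $X\sim\pi$. Independently, let $U=R\omega$ be spherical uniform: $R\sim\mathrm{Unif}(0,1)$, and $\omega$ is an independent uniform unit vector. The population minimizer of the flow matching loss (Lipman et al., 2023; Liu et al., 2023) is
$$v_t(x)=\mathbb E[X-U\mid (1-t)U+tX=x].$$
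We solve $\dot x_t=v_t(x_t)$ backward from $x_1=\theta$. With $s=(1-t)/t$ and $w=x_t/t$, the equation becomes
$$\frac{dw}{ds}=\mathbb E[U\mid X+sU=w]=\frac{\mathbb E[U\,\pi(w-sU)]}{\mathbb E[\pi(w-sU)]},\qquad w(0)=\theta. \tag{1}$$
The right side is bounded and $C^1$, so there is a unique global solution. Started from $X$, it has the law of $X+sU$ at time $s$, by uniqueness for the continuity equation with a bounded, locally Lipschitz field (Ambrosio et al., 2008, Section 8.1).

Since $\mathbb E\int_0^1|v_t(x_t)|\,dt\le\mathbb E|X-U|<\infty$, the limit $x_0=\lim_{t\downarrow0}x_t$ exists for almost every $\theta$ and is spherical uniform under $\pi$. The **flow rank** and the **credible set** are
$$r(\theta)=|x_0|,\qquad C_\tau=\{\theta:r(\theta)\le\tau\}.$$
Thus $r(X)$ is uniform, and $C_\tau$ consists of the endpoints of trajectories issued from the ball of radius $\tau$. For this flow, it is the oracle set of Zhai et al. (2025).

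**Remark 1.** Shrinking the source to $\varepsilon U$, as suggested in Remark 3 of Zhai et al., only reparametrizes $s$ in (1). It leaves the credible sets unchanged. Translating $\pi$ translates them.

**Remark 2.** The total variance of the interpolant is $(1-t)^2\mathbb E|U|^2+t^2\mathbb E|X-\mathbb EX|^2$, which decreases for small $t$. A monotone field cannot decrease variance, so $v_t$ is not monotone for small $t$.

### 2.2 Quantiles along Gradient Lines

Let $\varphi_u$, $u\in\mathbb R$, be the flow of $\nabla V$. Its orbits are the gradient lines, and the density decreases along them. Put
$$H=\frac{\Delta\pi}{\pi}=|\nabla V|^2-\Delta V,$$
$$J_u(\theta)=\frac{\pi(\varphi_u\theta)\det D\varphi_u(\theta)}{\pi(\theta)}=\exp\Big(-\int_0^uH(\varphi_v\theta)\,dv\Big).$$
The conditional posterior on the line through $\theta$ has density $J_u(\theta)/M(\theta)$ in the coordinate $u$, where $M(\theta)=\int_{\mathbb R}J_u(\theta)\,du$. Define the **gradient-line quantile**
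$$\ell(\theta)=\frac1{M(\theta)}\int_{-\infty}^0J_u(\theta)\,du,$$
with $\ell=0$ where $M=\infty$. It is the fraction of the mass on the line through $\theta$ that has higher density than $\theta$. A highest density region compares $\theta$ with all parameters, whereas $\ell$ compares it only with those on its own line.

## 3 THEORETICAL GUARANTEE

Throughout, $\kappa\ge1$ is fixed, and $C$ depends only on $\kappa$. The bounds are therefore uniform over all observations for which the assumptions hold. Proofs are in Appendix C.

### 3.1 The Flow Rank in High Dimension

**Assumption 1 (Smoothness).** For all $\theta,\theta'$, we have $\|\nabla^2V(\theta)\|_{\rm op}\le\kappa$ and $\|\nabla^2V(\theta)-\nabla^2V(\theta')\|_F\le\kappa|\theta-\theta'|$.

**Assumption 2 (Poincaré Inequality).** For all locally Lipschitz $f$, we have $\operatorname{Var}f(X)\le\kappa\,\mathbb E|\nabla f(X)|^2$.

Assumption 1 is the smoothness condition used by Chen et al. (2023) for Hamiltonian Monte Carlo. Both assumptions allow dependence and multimodality; see Section 4.

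**Theorem 1 (Flow Rank).** *Under Assumptions 1 and 2,*
$$\mathbb E\,|r(X)-\ell(X)|\le C\,d^{-1/20}.$$

The intuition is as follows. Running the flow backward corresponds to adding nearly Gaussian noise whose level contains the unknown factor $R$. This factor can be read off a noisy sample once the noise variance per coordinate is much larger than $d^{-1/2}$, so the rank is decided during a very short initial period. During that period, adding noise has nearly the same effect on the law as sliding along gradient lines. The problem then splits into one-dimensional flows, and these preserve quantiles.

**Corollary 2 (Credible Sets).** *Under Assumptions 1 and 2, for every $\tau\in(0,1)$ and every Borel set $\mathcal B$ that is a union of gradient lines,*
$$\pi\big(C_\tau\,\triangle\,\{\ell\le\tau\}\big)\le Cd^{-1/40},\qquad |\pi(C_\tau\cap\mathcal B)-\tau\,\pi(\mathcal B)|\le Cd^{-1/40}.$$

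When the conditional laws on the lines are nearly Gaussian, the rank has a local expression. Let $I=\mathbb EH(X)^2$ and $K=\langle\nabla H,\nabla V\rangle$. Integration by parts gives $\mathbb EK(X)=I$. Write $\Phi$ for the standard normal distribution function.

**Corollary 3 (Laplacian Form).** *Consider posteriors with $d\to\infty$ satisfying Assumptions 1 and 2. If $K(X)/I\to1$ in probability, then*
$$\mathbb E\Big|\,r(X)-\Phi\Big(\frac{\Delta\pi(X)}{\sqrt I\,\pi(X)}\Big)\Big|\to0.$$
*The condition holds whenever the coordinates of $X$ are independent in some orthonormal basis.*

The function $\Delta\pi/\pi$ is the score at $\lambda=0$ of the family $\pi*N(0,2\lambda I_d)$. In this setting $1-r$ is thus, asymptotically, the p-value of the score test for added isotropic noise.

### 3.2 Comparison with Monge–Kantorovich Depth

Let $r^{\rm MK}$ be the norm of the Brenier map from $\pi$ to the spherical uniform law, and let $C^{\rm MK}_\tau=\{r^{\rm MK}\le\tau\}$. Let $\psi$ be a convex function with $\nabla\psi(X)\sim N(0,I_d)$, and let $F_\psi$ be the distribution function of $\psi(X)$.

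**Proposition 4 (MK Rank).** *If $\kappa^{-1}I_d\preceq\nabla^2V\preceq\kappa I_d$, then*
$$\mathbb E\big(r^{\rm MK}(X)-F_\psi(\psi(X))\big)^2\le C\,\frac{\log d}{\sqrt d}.$$

For $\pi=N(0,\Sigma)$, let $E^\gamma_\tau$ be the ellipsoid $\{\theta^\top\Sigma^{-\gamma}\theta\le c\}$ with posterior mass $\tau$. The highest density region is $E^1_\tau$.

**Corollary 5 (Gaussian Posterior).** *Let $\pi=N(0,\Sigma)$ have eigenvalues $\sigma_i^2\in[\kappa^{-1},\kappa]$, and put $\delta_d=d^{-2}\sum_{i,j}(\sigma_i-\sigma_j)^2$. Fix $\tau\in(0,1)$ and let $d\to\infty$.*

*(a) $\pi(C_\tau\triangle E^2_\tau)\to0$ and $\pi(C^{\rm MK}_\tau\triangle E^{1/2}_\tau)\to0$.*

*(b) If*
$$\varrho_d:=\frac{\sum_i\sigma_i^{-1}}{\big(\sum_i\sigma_i^{-4}\sum_i\sigma_i^{2}\big)^{1/2}}\to\varrho,$$
*then $(r(X),r^{\rm MK}(X))$ converges in law to the Gaussian copula with correlation $\varrho$.*

*(c) $\pi(C_\tau\triangle C^{\rm MK}_\tau)\to0$ if and only if $\delta_d\to0$.*

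*(d) If $\liminf\delta_d>0$, then $d^{-1/2}\log\big(\operatorname{vol}C_\tau/\operatorname{vol}E^1_\tau\big)\to\infty$.*

## 4 EXAMPLES

**Two Scales.** Let half of the $\sigma_i$ equal $1$ and half equal $b$. Then
$$\varrho=\frac{1+b^{-1}}{\sqrt{(1+b^2)(1+b^{-4})}}.$$
For $b=3$, the limiting flow ellipsoid has axis ratio $9$, the MK ellipsoid has axis ratio $\sqrt3$, and $\varrho\approx0.42$. In the limit, about 36% of the posterior lies in exactly one of the two 50% sets. As $b$ grows, the limiting ranks become independent. The flow ranks mainly by the well-determined directions, and the depth by the poorly determined ones.

**Role of the Source.** With source $N(0,I_d)$ and posterior $N(0,\Sigma)$, the flow decouples in the eigenbasis of $\Sigma$. Both the flow map and the Brenier map equal $\Sigma^{1/2}$, and both send balls to highest density regions. The disagreement in Table 1 arises solely from changing the radial law of the source.

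**Logistic Regression.** Take a standard normal prior and a design matrix $\mathbf D$ with bounded operator norm. Then $\nabla^2V=I_d+\mathbf D^\top\operatorname{diag}(g(\mathbf D\theta))\mathbf D$, where $g$ acts coordinatewise and is nonnegative, bounded and Lipschitz. The Hessian is Lipschitz in Frobenius norm with constant $\operatorname{Lip}(g)\|\mathbf D\|_{\rm op}^3$. Theorem 1 and Proposition 4 apply for every response vector.

**Many Modes.** Let the coordinates be i.i.d. from a fixed bimodal mixture of two normals with equal variance. Assumption 1 holds, and Assumption 2 follows by tensorization. By Corollary 2, the errors $|\pi(C_\tau\cap\mathcal B)-\tau\pi(\mathcal B)|$, summed over the basins $\mathcal B$ of all $2^d$ modes, tend to zero. The flow does not favor high modes over low ones.

## 5 CONCLUDING REMARKS

For the posteriors considered here, credible sets from a spherical uniform source select parameters by their position along gradient lines. They are calibrated within unions of such lines, but they can be far from both depth regions and highest density regions.

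Our results concern the exact velocity with the observation held fixed. They do not cover estimation error, a fit constrained to be monotone, or training in which the data block is also interpolated with noise. Sets are compared in posterior mass, not in Hausdorff distance. We do not expect the exponent $1/20$ to be sharp, and it gives no useful numerical bound in moderate dimension.

# Supplementary Materials

## A MATHEMATICAL NOTATION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\mathrm{TV}$ for total variation distance between laws. Constants $c,C>0$ depend only on $\kappa$, and $C_p$ also on $p$. The vector $Z$ is standard normal, and $A$ is the square of a $\mathrm{Unif}(0,1)$ variable. Expectation over $A$ alone is $\mathbb E_A$. By Remark 1 we assume $\mathbb EX=0$.

We use three classical inequalities.

- **Brascamp and Lieb (1976).** A density $e^{-W}$ with $\nabla^2W\succeq aI_d$, $a>0$, satisfies the Poincaré inequality with constant $1/a$.
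- **Caffarelli (2000)**, in the form of Chewi and Pooladian (2023). If $\nabla^2W_1\preceq bI_d$ and $\nabla^2W_2\succeq aI_d$ on $\mathbb R^d$, the Brenier map from $e^{-W_1}$ to $e^{-W_2}$ is $\sqrt{b/a}$-Lipschitz.
- **Talagrand (1996).** Every law $\mu$ satisfies $W_2^2(\mu,N(0,I_d))\le2\,\mathrm{KL}(\mu\,\|\,N(0,I_d))$.

## B RELATED WORKS

**Images of Balls.** MK regions were introduced by Chernozhukov et al. (2017) and developed by Hallin et al. (2021). Kondratyev et al. (2025) prove that transported balls have optimal volume for an elliptical target with the same radial generator as the reference. English and Lippert (2025) observe empirically that images of latent balls can contain low-density regions.

**Flows and Optimal Transport.** With a Gaussian source, the flow matching map is the heat-flow map of Kim and Milman (2012). Lavenant and Santambrogio (2022) show that it need not be optimal. For the spherical uniform source, Theorem 1 identifies the ordering that the flow produces, and Corollary 5 shows a discrepancy of order one already for Gaussian targets.

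**Unknown Noise Levels.** Sun et al. (2025) and Kadkhodaie et al. (2026) exploit the fact that one high-dimensional sample reveals its noise level. The latter express the blind denoiser as a posterior average of scores, an identity that we use in Lemma 4, and prove concentration of the noise level under low intrinsic dimension. In our problem the rank is determined in the window where this level is still uncertain.

**Tools.** The weights $J_u$, and the invariance in Lemma 2(b), are known from generalized Gibbs sampling (Liu and Sabatti, 2000) and nonequilibrium importance sampling (Rotskoff and Vanden-Eijnden, 2019). Lemma 3 is informative for $\lambda\ll d^{-1/3}$, the Langevin scale of Roberts and Rosenthal (1998). The proof of Proposition 4 compares couplings through a Bregman divergence, as in the stability bounds of Manole et al. (2024).

## C PROOF OF THEORY IN SECTION 3

### C.1 Preliminary Lemmas

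Assumptions 1 and 2 are in force through Section C.3. The Poincaré inequality gives $\pi$ finite moments of all orders. This justifies the integrations by parts below, whose integrands grow polynomially.

Taking traces in Assumption 1 gives $|\nabla\Delta V|\le\kappa\sqrt d$. Together with Grönwall's inequality, this yields
$$|\nabla H|\le2\kappa|\nabla V|+\kappa\sqrt d,\qquad \|D\varphi_u\|_{\rm op}\le e^{\kappa|u|},\qquad e^{-\kappa|u|}|\nabla V|\le|\nabla V\circ\varphi_u|\le e^{\kappa|u|}|\nabla V|. \tag{2}$$

**Lemma 1 (Moments).** *We have $\mathbb E|X|^2\le\kappa d$, $\mathbb E\langle X,\nabla V(X)\rangle=d$, $d/\kappa\le\mathbb E|\nabla V(X)|^2\le\kappa d$, $\mathbb EH(X)=0$ and $I\ge d/\kappa^2$. Each of the five functions*
$$|\theta|^2,\qquad\langle\theta,\nabla V\rangle,\qquad V,\qquad|\nabla V|^2,\qquad H$$
*satisfies $\|f(X)-\mathbb Ef(X)\|_p\le C_p\sqrt d$ for all finite $p$.*

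*Proof.* The first bound is Assumption 2 applied to the coordinates. Integration by parts gives $\mathbb E\langle X,\nabla V\rangle=d$, $\mathbb E|\nabla V|^2=\mathbb E\Delta V\le\kappa d$ and $\mathbb E[H|X|^2]=2d$. The two lower bounds follow by Cauchy–Schwarz, using $\operatorname{Var}|X|^2\le4\kappa^2d$.

For $g=f-\mathbb Ef$, Assumption 2 applied to $|g|^{p/2}$ and Hölder's inequality give
$$\|g\|_p^p\le\|g\|_{p/2}^p+\tfrac{\kappa p^2}{4}\|g\|_p^{p-2}\|\nabla f\|_p^2.$$
By induction over $p=2,4,8,\dots$, we obtain $\|g\|_p\le C_p\|\nabla f\|_p$. Applied to the Lipschitz functions $|\theta|$ and $|\nabla V|$, this shows that both have $L^p$ norm at most $C_p\sqrt d$. Each of the five functions satisfies $|\nabla f|\le C(\sqrt d+|\theta|+|\nabla V|)$, which completes the proof. ∎

Given $X$, draw $S$ with density $J_u(X)/M(X)$. Set $X'=\varphi_SX$ and $B=\sup_uJ_u(X)/M(X)$. When $M(X)=\infty$, set $S=B=0$.

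**Lemma 2 (Gradient Lines).**

*(a) $M<\infty$ almost everywhere on $\{\nabla V\ne0\}$, and $\pi(M=\infty)\le C/d$.*

*(b) $X'\sim\pi$.*

*(c) $\|B\|_p\le C_p\sqrt d$.*

*(d) $|V(X')-V(X)|\ge c\,|\nabla V(X)|^2\min(|S|,1)$.*

*Proof.* The variable $\varphi_uX$ has density $\pi J_{-u}$, and
$$J_{u+v}(\theta)=J_u(\theta)J_v(\varphi_u\theta),\qquad M(\varphi_u\theta)=M(\theta)/J_u(\theta). \tag{3}$$

(a) Let $g=|\nabla V|^2/(1+V^2)$. Since $\partial_uV(\varphi_u\theta)=|\nabla V(\varphi_u\theta)|^2$, we have $\int g(\varphi_u\theta)\,du\le\int(1+v^2)^{-1}dv<4$. Hence
$$\mathbb E[g(X)M(X)]=\int\mathbb E\,g(\varphi_{-u}X)\,du\le4.$$
This proves the first claim. The second follows from Lemma 1 and Chebyshev's inequality for $|\nabla V|^2$.

(b) For $f\ge0$, with $1/\infty=0$, (3) gives
$$\mathbb E[f(X')1_{M(X)<\infty}]=\int\mathbb E\Big[\frac fM(\varphi_uX)\Big]du=\int\mathbb E\Big[\frac fM(X)J_{-u}(X)\Big]du=\mathbb E[f(X)1_{M(X)<\infty}].$$
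On the complementary event, $X'=X$.

(c) When $M<\infty$, we have $\inf_uJ_u=0$, so $\sup_uJ_u\le\int|\partial_uJ_u|\,du=\int|H(\varphi_uX)|J_u\,du$. Thus $B\le\mathbb E[|H(X')|\mid X]$. Apply (b) and Lemma 1.

(d) Write $V(X')-V(X)=\int_0^S|\nabla V(\varphi_uX)|^2du$ and use (2). ∎

**Lemma 3 (Noise Acts as a Gradient Flow).** *For $0<\lambda\le1/(4\kappa)$ and $Z$ independent of $X$,*
$$\mathrm{TV}\big(X+\sqrt{2\lambda}\,Z,\ \varphi_\lambda X\big)\le C\lambda^{3/2}\sqrt d.$$

*Proof.* Let $f_\lambda=e^{-V_\lambda}$ be the density of $W=X+\sqrt{2\lambda}Z$. Differentiating the convolution gives
$$\nabla V_\lambda(W)=\mathbb E[\nabla V(X)\mid W]=\frac{\mathbb E[W-X\mid W]}{2\lambda}, \tag{4}$$
$$\nabla^2V_\lambda(W)=\mathbb E[\nabla^2V(X)\mid W]-\operatorname{Cov}(\nabla V(X)\mid W).$$
The negative log-density of $X$ given $W$ has Hessian at least $1/(2\lambda)-\kappa\ge1/(4\lambda)$. By Brascamp–Lieb, the covariance above lies between $0$ and $4\kappa^2\lambda I_d$.

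Set $g=\nabla V-\nabla V_\lambda$. Jensen's inequality, Assumption 1 and $\mathbb E|W-X|^2=2\lambda d$ yield
$$\mathbb E|g(W)|^2\le C\lambda d,\qquad\mathbb E\|Dg(W)\|_F^2\le C\lambda d,\qquad\nabla^2V_\lambda\preceq\kappa I_d.$$
The matrices $Dg$ and $\nabla^2V_\lambda$ are symmetric and bounded. Integrating by parts twice,
$$\int\frac{(\operatorname{div}(f_\lambda g))^2}{f_\lambda}=\int\big(\|Dg\|_F^2+\langle g,\nabla^2V_\lambda\,g\rangle\big)f_\lambda\le C\lambda d.$$
By Cauchy–Schwarz, $\int|\operatorname{div}(f_\lambda g)|\le C\sqrt{\lambda d}$.

The density of $\varphi_{-\lambda}W$ is $q_\lambda=(f_\lambda\circ\varphi_\lambda)\det D\varphi_\lambda$, and $q_0=\pi$. Since $\partial_\lambda f_\lambda=-\operatorname{div}(f_\lambda\nabla V_\lambda)$,
$$\partial_\lambda q_\lambda=\big(\operatorname{div}(f_\lambda g)\circ\varphi_\lambda\big)\det D\varphi_\lambda .$$
Therefore $\int|\partial_\lambda q_\lambda|\le C\sqrt{\lambda d}$. Integrate in $\lambda$, and use that the bijection $\varphi_\lambda$ preserves total variation. ∎

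We now use the time $\lambda=s^2/(2d)$ in (1). Put $Y=\sqrt d\,U$ and $W_\lambda=X+\sqrt{2\lambda}\,Y$. The trajectory $w_\lambda$ started from $X$ has the law of $W_\lambda$, and
$$\dot w_\lambda=b_\lambda(w_\lambda),\qquad b_\lambda(w)=\frac{\mathbb E[Y\mid W_\lambda=w]}{\sqrt{2\lambda}},\qquad r(X)^2=\lim_{\lambda\to\infty}\frac{|w_\lambda|^2}{2\lambda d}. \tag{5}$$
For $A$ independent of $X$, define
$$a_\lambda(w)=\mathbb E[A\mid\varphi_{\lambda A}X=w]=\frac{\mathbb E_A[A\,J_{-\lambda A}(w)]}{\mathbb E_A[J_{-\lambda A}(w)]}. \tag{6}$$

**Lemma 4 (Velocity).** *There are measurable functions $\alpha_\lambda:\mathbb R^d\to[0,1]$ such that, for $0<\lambda\le1/(4\kappa)$,*
$$\mathbb E\,|b_\lambda-\alpha_\lambda\nabla V|(W_\lambda)\le C\big(\lambda^{-1/2}+\sqrt{\lambda d}\big), \tag{7}$$
$$\mathbb E\,|\alpha_\lambda-a_\lambda|(W_\lambda)\le C\big(d^{-1/2}+\lambda^{3/2}\sqrt d\big). \tag{8}$$

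*Proof.* Take $X,A,Z$ independent, and set $Y'=\sqrt A\,Z$ and $\chi=|Z|/\sqrt d$. Given $Z$, the variable $|Y'|/\sqrt d$ is uniform on $[0,\chi]$. Couple it maximally with $R\sim\mathrm{Unif}(0,1)$, independently of $X$, and realize $Y$ as $\sqrt d\,RZ/|Z|$. Then $\mathbb P(Y\ne Y'\mid Z)=|\chi-1|/\max(1,\chi)$, so
$$\mathbb E\big[(1+|Y'|/\sqrt d)\,1_{Y\ne Y'}\big]\le2\,\mathbb E|\chi-1|\le2\sqrt{2/d}. \tag{9}$$
Let $W'=X+\sqrt{2\lambda}\,Y'$ and $\alpha_\lambda(w)=\mathbb E[A\mid W'=w]$.

The left side of (7) is the supremum, over measurable vector fields with $|\eta|\le1$, of
$$\mathbb E\big\langle\eta(W_\lambda),\ Y/\sqrt{2\lambda}-\alpha_\lambda(W_\lambda)\nabla V(W_\lambda)\big\rangle.$$
By (9) and Lemma 1, replacing $(Y,W_\lambda)$ with $(Y',W')$ changes this by at most
$$\mathbb E\Big[1_{Y\ne Y'}\Big((|Y|+|Y'|)\big(\tfrac1{\sqrt{2\lambda}}+\kappa\sqrt{2\lambda}\big)+2|\nabla V(X)|\Big)\Big]\le C\lambda^{-1/2}.$$
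By (4) at time $\lambda A$, we have $\mathbb E[Y'/\sqrt{2\lambda}\mid W',A]=A\,\mathbb E[\nabla V(X)\mid W',A]$. After the replacement, the expression is therefore
$$\mathbb E\big[A\,\langle\eta(W'),\nabla V(X)-\nabla V(W')\rangle\big]\le\kappa\sqrt{2\lambda d}.$$
This proves (7).

For scalar $|\eta|\le1$, the expectation $\mathbb E[\eta(W')(A-a_\lambda(W'))]$ would vanish if $W'$ were replaced by $\varphi_{\lambda A}X$. By Lemma 3, applied conditionally on $A$, it is at most $C\lambda^{3/2}\sqrt d$. Taking the supremum over $\eta$ bounds $\mathbb E|\alpha_\lambda-a_\lambda|(W')$. Passing from $W'$ to $W_\lambda$ costs at most $\mathbb P(Y\ne Y')$, which gives (8). ∎

### C.2 Proof of Theorem 1

Since both ranks lie in $[0,1]$, we may assume that $d$ exceeds a constant depending on $\kappa$. Set
$$k=d^{1/18},\qquad h=d^{1/360},\qquad\Lambda=k/\sqrt d\le1/(4\kappa),$$
so that $d^{-1/4}=k^{-9/2}$. Write $r=r(X)$.

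**Step 1: The trajectory follows a gradient line until time $\Lambda$.** Define
$$u_\lambda=\int_0^\lambda\alpha_\mu(w_\mu)\,d\mu\in[0,\lambda],\qquad z_\lambda=\varphi_{u_\lambda}X,\qquad D=\sup_{\lambda\le\Lambda}|w_\lambda-z_\lambda|.$$
Then $\dot z_\lambda=\alpha_\lambda(w_\lambda)\nabla V(z_\lambda)$, so
$$|\dot w_\lambda-\dot z_\lambda|\le|b_\lambda-\alpha_\lambda\nabla V|(w_\lambda)+\kappa|w_\lambda-z_\lambda|.$$
Grönwall's inequality and (7) give
$$\mathbb ED\le C\big(\Lambda^{1/2}+\Lambda^{3/2}\sqrt d\big)\le Ck^{3/2}d^{-1/4}=Ck^{-3}. \tag{10}$$

**Step 2: The rank is determined by time $\Lambda$.** Let $m_\lambda(w)=(|w|^2-\mathbb E|X|^2)/(2\lambda d)$. Along the interpolation,
$$m_\lambda(W_\lambda)=R^2+\frac{\xi_1}{\lambda}+\frac{\xi_2}{\sqrt\lambda},\qquad\xi_1=\frac{|X|^2-\mathbb E|X|^2}{2d},\quad\xi_2=\sqrt{2/d}\,\langle X,U\rangle.$$
Lemma 1 and $\|\omega_1\|_p\le C_p/\sqrt d$ give $\|\xi_1\|_p+\|\xi_2\|_p\le C_p/\sqrt d$.

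The derivative of $m_\lambda(w_\lambda)$ is the function $\partial_\lambda m_\lambda+\langle\nabla m_\lambda,b_\lambda\rangle$ evaluated at $w_\lambda$. Evaluated at $W_\lambda$, which has the same law, this function equals $\mathbb E[\frac d{d\lambda}m_\lambda(W_\lambda)\mid W_\lambda]$. By (5) and the inequalities of Jensen and Minkowski,
$$\|r^2-m_\Lambda(w_\Lambda)\|_p\le\int_\Lambda^\infty\Big\|\frac d{d\lambda}m_\lambda(W_\lambda)\Big\|_pd\lambda\le\frac{\|\xi_1\|_p}{\Lambda}+\frac{\|\xi_2\|_p}{\sqrt\Lambda}\le\frac{C_p}k. \tag{11}$$

Let $\mathcal G$ be the event, determined by $X$, on which

- $D\le1$, $M(X)<\infty$ and $B\le h\sqrt d$;
- $|r^2-m_\Lambda(w_\Lambda)|\le h/k$;
- each of the five functions of Lemma 1, evaluated at $X$, is within $h\sqrt d$ of its mean.

By (10), (11), Lemmas 1 and 2, and Markov's inequality with $p=360$,
$$\mathbb P(\mathcal G^c)\le Ck^{-3}+C/d. \tag{12}$$

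On $\mathcal G$ we have $|X|^2\le Cd$ and $cd\le|\nabla V(X)|^2\le Cd$. By (2), the second derivative of $u\mapsto|\varphi_uX|^2$ is then $O(d)$ on $[0,\Lambda]$. Hence
$$|z_\Lambda|^2=|X|^2+2u_\Lambda\langle X,\nabla V(X)\rangle+O(\Lambda^2d)=\mathbb E|X|^2+2d\,u_\Lambda+O(h\sqrt d).$$
Also $|w_\Lambda|^2=|z_\Lambda|^2+O(\sqrt d)$, because $D\le1$. Dividing by $2\Lambda d=2k\sqrt d$, we obtain
$$|r^2-u_\Lambda/\Lambda|\le Ch/k\quad\text{on }\mathcal G. \tag{13}$$

**Step 3: A quantile on the line is nearly conserved.** On $\mathcal G$, define
$$F_\lambda(u)=\frac1{M(X)}\,\mathbb E_A\int_{-\infty}^{u-\lambda A}J_v(X)\,dv=\mathbb P(S+\lambda A\le u\mid X),$$
where $A$ is independent of $(X,S)$. This function is $C^1$ in $(\lambda,u)$. It satisfies $F_0(0)=\ell(X)$ and $0\le\partial_uF_\lambda\le B$. By (3) and (6),
$$\partial_\lambda F_\lambda(u)=-\frac{\mathbb E_A[A\,J_{u-\lambda A}(X)]}{M(X)}=-a_\lambda(\varphi_uX)\,\partial_uF_\lambda(u).$$
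Differentiating $F_\lambda(u_\lambda)$ therefore gives
$$|F_\Lambda(u_\Lambda)-\ell(X)|\le B\int_0^\Lambda|\alpha_\lambda(w_\lambda)-a_\lambda(z_\lambda)|\,d\lambda. \tag{14}$$

Let $|x-z_\lambda|\le1$ and $|u|\le\Lambda$. On $\mathcal G$, (2) gives
$$|\nabla\log J_u(x)|=\Big|\int_0^uD\varphi_v(x)^\top\nabla H(\varphi_vx)\,dv\Big|\le C\Lambda\sqrt d=Ck.$$
By (6), $\nabla a_\lambda(x)$ is the covariance of $A\in[0,1]$ with $\nabla\log J_{-\lambda A}(x)$, under the law of $A$ reweighted by $J_{-\lambda A}(x)$. Thus $|\nabla a_\lambda(x)|\le Ck$, and $|a_\lambda(w_\lambda)-a_\lambda(z_\lambda)|\le CkD$ on $\mathcal G$.

Inserting this bound, (8) and (10) into (14),
$$\mathbb E\big[|F_\Lambda(u_\Lambda)-\ell(X)|\,1_{\mathcal G}\big]\le Ch\sqrt d\,\Lambda\big(d^{-1/2}+k^{-3}+k\cdot k^{-3}\big)\le Ch/k. \tag{15}$$

**Step 4: The conserved quantile is the rank.** Since $\sqrt A$ is uniform,
$$r=\mathbb P(A\le r^2\mid X),\qquad F_\Lambda(u_\Lambda)=\mathbb P\big(A\le(u_\Lambda-S)/\Lambda\mid X\big). \tag{16}$$
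By Lemmas 1 and 2(b), $|V(X')-\mathbb EV(X)|\le h\sqrt d$ outside an event of probability $C/d$. When this bound and $\mathcal G$ both hold, Lemma 2(d) gives $|S|\le Ch/\sqrt d$, so $|S|/\Lambda\le Ch/k$. By (13), the two events in (16) can then differ only if $|A-r^2|\le\varepsilon:=Ch/k$.

This last inequality implies $|\sqrt A-r|\le\varepsilon/r$. The variables $\sqrt A$ and $r$ are independent and uniform, so
$$\mathbb E\big[|F_\Lambda(u_\Lambda)-r|\,1_{\mathcal G}\big]\le\frac Cd+\int_0^1\min\Big(1,\frac{2\varepsilon}x\Big)dx\le C\,\frac hk\log d. \tag{17}$$

Combining (12), (15) and (17),
$$\mathbb E|r(X)-\ell(X)|\le Cd^{-19/360}\log d\le Cd^{-1/20}.\qquad∎$$

### C.3 Proof of Corollaries 2 and 3

*Corollary 2.* The events $\{r\le\tau\}$ and $\{\ell\le\tau\}$ can differ only if $|r-\tau|\le\varepsilon$ or $|r-\ell|>\varepsilon$. By Theorem 1, this has probability at most $2\varepsilon+Cd^{-1/20}/\varepsilon$. Take $\varepsilon=d^{-1/40}$.

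On $\{M(X)<\infty\}$, (3) gives $\ell(X')=M(X)^{-1}\int_{-\infty}^SJ_v(X)\,dv$, which is uniform given $X$. Both $\mathcal B$ and $\{M<\infty\}$ are invariant under $\varphi_u$. Lemma 2(b) therefore gives
$$\pi(\{\ell\le\tau\}\cap\mathcal B\cap\{M<\infty\})=\tau\,\pi(\mathcal B\cap\{M<\infty\}).$$
The second claim follows from the first and Lemma 2(a). ∎

*Corollary 3.* By Lemma 1, $cd\le I\le Cd$. Put $\zeta=H(X)/\sqrt I$, so that $\mathbb E\zeta^2=1$. Taylor's formula gives
$$\log J_{v/\sqrt I}(X)=-v\zeta-\int_0^v(v-v')\,\frac{K(\varphi_{v'/\sqrt I}X)}{I}\,dv'. \tag{18}$$
By (2), $|K(\varphi_uX)|\le C(d+|\nabla V(X)|^2)$ for $|u|\le1$. Hence $K(\varphi_uX)/I$ is bounded in $L^2$, and (18) is bounded in probability for each fixed $v$.

Let $u=v/\sqrt I$. If $\pi(E_d)\to0$, then $\mathbb E[1_{E_d}(\varphi_uX)J_u(X)]=\pi(E_d)\to0$. Since $\log J_u(X)$ is bounded in probability, $\mathbb P(\varphi_uX\in E_d)\to0$. The hypothesis thus implies $K(\varphi_uX)/I\to1$ in probability, and hence in $L^1$. Dominated convergence in (18) shows that for each $T$,
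$$\sup_{|v|\le T}\big|\log J_{v/\sqrt I}(X)+v\zeta+v^2/2\big|\to0\quad\text{in probability}.$$

Lemmas 1 and 2(b,d) show that $\sqrt I\,S$ is bounded in probability, as is $\zeta$. Letting $d\to\infty$ and then $T\to\infty$, the total variation distance between the conditional law of $\sqrt I\,S$ given $X$ and $N(-\zeta,1)$ tends to zero in probability. On $\{M(X)<\infty\}$ we have $\ell(X)=\mathbb P(S\le0\mid X)$. Thus $\ell(X)-\Phi(\zeta)\to0$ in probability, and in $L^1$ by boundedness. Theorem 1 gives the claim.

If $V=\sum_iV_i(\theta_i)$, then $K=\sum_i(2V_i'V_i''-V_i''')V_i'$. Its terms are independent under $\pi$. They have bounded variance, because $|V_i''|,|V_i'''|\le\kappa$ and $\mathbb E(V_i')^4=3\,\mathbb E[(V_i')^2V_i'']\le3\kappa^2$. So $\operatorname{Var}(K/I)\le C/d$, while $\mathbb EK=I$. ∎

### C.4 Proof of Proposition 4

By Caffarelli's theorem, $\nabla\psi$ and its inverse $\nabla\psi^*$ are $\sqrt\kappa$-Lipschitz, where $\psi^*$ is the convex conjugate. Hence $\psi^*$ is $\kappa^{-1/2}$-strongly convex, and
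$$0\le\Gamma(x,\xi):=\psi(x)+\psi^*(\xi)-\langle x,\xi\rangle\le C|\xi-\nabla\psi(x)|^2. \tag{19}$$
Write $Z=\nabla\psi(X)$ and $\Psi=\psi(X)=\langle Z,\nabla\psi^*(Z)\rangle-\psi^*(Z)$. By Brascamp–Lieb, $\operatorname{Var}\Psi\le\kappa d$.

**Step 1: A rearrangement inequality.** Condition on $Z/|Z|=e$, and let $f(\rho)=\psi^*(\rho e)$. Then $\Psi=\rho f'(\rho)-f(\rho)$ at $\rho=|Z|$. This function has derivative $\rho f''(\rho)\ge\rho/\sqrt\kappa$ almost everywhere, so it increases in $\rho^2$ with slope at least $c$. The $\chi^2_d$ density is at most $C/\sqrt d$. It follows that $F_\psi$ is $L$-Lipschitz with $L=C/\sqrt d$, and that $R_0=F_\psi(\Psi)$ is uniform.

Let $P$ be a primitive of $F_\psi$. It is convex with $L$-Lipschitz derivative, so
$$P(y)\ge P(y')+F_\psi(y')(y-y')+\frac{(F_\psi(y)-F_\psi(y'))^2}{2L}.$$
Let $R$ be any uniform variable coupled with $X$, and take $y=\Psi$ and $y'=F_\psi^{-1}(R)$. The pair $(R,y')$ has the law of $(R_0,\Psi)$. Taking expectations gives
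$$\mathbb E(R_0-R)^2\le2L\,\mathbb E[(R_0-R)\Psi]. \tag{20}$$

**Step 2: A competing coupling.** Let $j=\lceil dR_0\rceil$, which is uniform on $\{1,\dots,d\}$. Given $j$, the law of $Z$ is the standard normal conditioned on an event of probability $1/d$, so its relative entropy is $\log d$. Applying Talagrand's inequality for each value of $j$, we obtain $Z'\sim N(0,I_d)$, independent of $j$, with $\mathbb E|Z-Z'|^2\le2\log d$.

Let $\Xi'=\sqrt d\,Z'/|Z'|$ and $R'=(j-\epsilon)/d$, where $\epsilon$ is an independent uniform variable. Then $R'\Xi'/\sqrt d$ is spherical uniform, $|R'-R_0|\le1/d$, and $\mathbb E|\Xi'-Z'|^2\le2$. By (19) and $\mathbb E(R_0-R')=0$,
$$\mathbb E\,\Gamma(X,\Xi')\le C\log d,\qquad|\mathbb E[(R_0-R')\Psi]|\le d^{-1}\sqrt{\operatorname{Var}\Psi}\le C. \tag{21}$$

**Step 3: Optimality.** Write the MK vector rank of $X$ as $R\,\Xi/\sqrt d$, with $R=r^{\rm MK}(X)$ and $|\Xi|=\sqrt d$. Among all couplings of $\pi$ with the spherical uniform law, it maximizes
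$$\mathbb E[R\langle X,\Xi\rangle]=\mathbb E[R\Psi]+\mathbb E[R\,\psi^*(\Xi)]-\mathbb E[R\,\Gamma(X,\Xi)].$$
The middle term is the same for every coupling. Comparing with $(R',\Xi')$ and using $\Gamma\ge0$ gives
$$\mathbb E[R\Psi]\ge\mathbb E[R'\Psi]-\mathbb E\,\Gamma(X,\Xi').$$
By (21), $\mathbb E[(R_0-R)\Psi]\le C\log d$. Inequality (20) finishes the proof. ∎

### C.5 Proof of Corollary 5

Here $H=\theta^\top\Sigma^{-2}\theta-\operatorname{tr}\Sigma^{-1}$ and $\psi=\frac12\theta^\top\Sigma^{-1/2}\theta$. In the eigenbasis, write $X_i=\sigma_iZ_i$. Let $\zeta_\gamma$ be the standardization of
$$X^\top\Sigma^{-\gamma}X=\sum_i\sigma_i^{2-2\gamma}Z_i^2,\qquad\gamma\in\{2,1,\tfrac12\}.$$
The weights are bounded above and below. By Lyapunov's theorem, the $\zeta_\gamma$ are jointly asymptotically normal along any subsequence on which their correlations converge.

Corollary 3 and Proposition 4 give $r(X)-\Phi(\zeta_2)\to0$ and $r^{\rm MK}(X)-\Phi(\zeta_{1/2})\to0$ in probability. Since $\operatorname{corr}(\zeta_2,\zeta_{1/2})=\varrho_d$, this proves (a) and (b).

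Lagrange's identity gives
$$1-\varrho_d^2=\frac{\sum_{i<j}(\sigma_i^{-2}\sigma_j-\sigma_j^{-2}\sigma_i)^2}{\sum_i\sigma_i^{-4}\sum_i\sigma_i^2}\in[c\,\delta_d,\ C\delta_d].$$
The same bounds hold for $1-\operatorname{corr}(\zeta_2,\zeta_1)^2$. A standard normal pair with correlation in $[0,1]$ falls on opposite sides of $\Phi^{-1}(\tau)$ with positive probability unless the correlation is $1$. Passing to subsequences proves (c).

For (d), write $E^1_\tau=\{V\le q\}$, so that $\operatorname{vol}E^1_\tau=\mathbb E[e^{V(X)}1_{V(X)\le q}]\le e^q$. We have $V(X)-\mathbb EV(X)=\sqrt{d/2}\,\zeta_1$, and every subsequential limit of $(\zeta_2,\zeta_1)$ has a positive density on $\mathbb R^2$. Hence for each $T>0$ there is $p>0$ such that, for large $d$,
$$\pi\big(C_\tau\cap\{V\ge q+T\sqrt d\}\big)\ge p.$$
It follows that
$$\operatorname{vol}C_\tau=\mathbb E\big[e^{V(X)}1_{X\in C_\tau}\big]\ge p\,e^{T\sqrt d}\operatorname{vol}E^1_\tau.$$
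Since $T$ is arbitrary, (d) follows. ∎
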